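# A short proof of the convergence theorem for cutting plane methods on strongly-f-monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we give a short proof of a theorem of Magnanti and Perakis on cutting plane methods for variational inequalities. The theorem concerns a strongly-f-monotone (co-coercive) function on a compact convex set in $R^n$ with a nonempty interior. It states that if the volume of the enclosing sets falls by a factor $b(n)$ per iteration, then one of the first $O(-nL_1/\log b(n))$ centers is near optimal. The input size $L_1$ is the original one, with the co-coercivity constant normalized as the original proof requires. Our proof combines a single inequality, used twice, with the classical device of shrinking the feasible set toward a solution. Under the same assumptions, the inequality also shows that after three times as many iterations we can identify a near optimal center without solving any optimization subproblem.

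## 1 Introduction

We consider the variational inequality problem

$$VI(f,K):\quad \text{find } x^{opt}\in K \text{ with } f(x^{opt})^t(y-x^{opt})\ge 0 \ \text{ for all } y\in K, \tag{1}$$

where $K\subseteq R^n$ is compact and convex with a nonempty interior, and $f:K\to R^n$ is strongly-f-monotone. Magnanti and Perakis [7] placed the method of centers of gravity, the ellipsoid method, the method of inscribed ellipsoids and Vaidya's algorithm in one geometric framework for this problem. Their main result (Theorem 5.2 of [7]) bounds the number of iterations before the framework visits a near optimal point.

In convex minimization, the corresponding result has a very short proof. A small copy of $K$ about a minimizer must eventually lose a point, and the center at which this happens has an objective value no worse than that point. A variational inequality need not have an objective function, which raises two questions:

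- *What can replace the comparison of objective values?*
- *Can the same comparison tell us which center to report?*

We answer them as follows.

1. We prove an inequality that compares the errors of any two feasible points (Lemma 4.1). It is our only use of strong-f-monotonicity.

2. We deduce the main theorem of [7], with the same input size and the same volume threshold (Theorem 5.2). The assumptions are A1 and A2 of [7], together with an upper bound A3 on the strong-f-monotonicity constant. The proof in [7] also uses A3, and we can always arrange it by decreasing the constant.

3. Under the same assumptions, we show that after three times as many iterations, pairwise comparisons of the centers identify a near optimal one (Theorem 5.4). The rule in [7] instead optimizes a linear function over $K$ for every feasible center.

The closest earlier work is [7] itself, and we know of no later proof of the theorem as stated there. That proof estimates the volume of the intersection of $K$ with a ball, shows that this intersection survives certain cuts, and argues by contradiction with a threshold defined as the root of a quadratic. It then bounds $\|f(x)-f(x^{opt})\|$ and estimates the four terms of a decomposition of the error. Our argument is direct and needs neither of the two ball lemmas nor the threshold. The last two steps become two readings of one inequality.

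Two ingredients are borrowed. Shrinking $K$ toward a solution is the standard argument of Nemirovski and Yudin [9] for convex minimization (see also Bubeck [3, Section 2.1]). The conclusion of Lemma 4.1, when one of the two points solves (1), is the estimate that ends the proof in [7]. Our contribution is the shorter derivation, the extension of that estimate to two arbitrary points, and the resulting selection rule.

Other analyses concern different assumptions or different algorithms. Lüthi [6] studied the ellipsoid method, with a rate under strong monotonicity. Goffin, Marcotte and Zhu [4] studied analytic centers under pseudo-co-coercivity. Nemirovski, Onn and Rothblum [8] treat all monotone functions, but they report a weighted average of the centers and bound a weaker measure of error. Anagnostides, Farina, Sandholm and Zhang [1], and Soleymani, Farina and Jaillet [10], need only the Minty condition in place of monotonicity, but they change the cuts by an extragradient step or a resolvent.

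Throughout, $\|\cdot\|$ is the Euclidean norm and logarithms have base 2. Sections 2 and 3 state the assumptions and the framework. Section 4 proves the comparison inequality, Section 5 derives the complexity results, and Section 6 lists some open questions.

## 2 The input size of the problem

We use the assumptions and constants of [7].

**A1.** The set $K$ is compact and convex. It lies in a ball of radius $2^L$ and contains a ball of radius $2^{-l}$, where $l>0$ and $L\ge \log n+3$.

**A2.** The function $f$ is continuous and *strongly-f-monotone*: for some $a>0$,

$$[f(x)-f(y)]^t(x-y)\ge a\|f(x)-f(y)\|^2\quad\text{for all }x,y\in K.$$

Let $D=2^{L+1}$, which bounds the diameter of $K$. Let $M>0$ be an upper bound for $\|f\|$ on $K$.

**Definition 1.** The *gap* of a point $x\in K$ (see Auslender [2]) is

$$G(x)=\max_{y\in K}f(x)^t(x-y).$$

The point $x$ is *$\epsilon$-near optimal* if $G(x)\le\epsilon$.

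Note that $0\le G(x)\le MD$, and that $G(x)=0$ exactly when $x$ solves (1). A solution exists by the theorem of Hartman and Stampacchia [5]: problem (1) is solvable whenever $f$ is continuous and $K$ is nonempty, compact and convex. This is the only outside result that we use, and [7] presupposes it as well.

**Definition 2.** For a given $\epsilon>0$, the *input size* is

$$L_1=4L+l+\log\frac{9M}{\epsilon^2a}.$$

Assumption A2 remains true when we decrease $a$. Whenever we use $L_1$, we choose $a$ so that

**A3.** $\quad a\le\min\{D^2/\epsilon,\ 9MD^3/\epsilon^2\}.$

**Remarks:**

1. A3 excludes no case covered by the proof in [7]. The proof of Proposition 5.1 there uses $2a\epsilon<D^2$, through the remark that precedes it. It also requires a radius $R\ge a\epsilon^2/(9MD^2)$ to satisfy $R\le D$. These two conditions imply A3.

2. Some upper bound on $a$ is necessary. For $K=[-1,1]$ and $f\equiv1$, every $a$ satisfies A2, so we could make $L_1=1$ for every $\epsilon$. Yet the $j$th center of bisection has gap $2^{-j}$.

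3. Replacing $\epsilon$ by $\epsilon2^{-l}M$ throughout gives the scale invariant version of the results (Definitions 6 and 7 of [7]).

## 3 The general geometric framework

The framework of [7] generates compact sets $P_0,P_1,\dots$, their centers $x^0,x^1,\dots$, and cuts $H_0,H_1,\dots$. We need only the following three of its properties.

**F1.** $K\subseteq P_0$, and $P_j\cap H_j\subseteq P_{j+1}$ for all $j$.

**F2.** If $x^j\notin K$, then $H_j\supseteq K$ (a *feasibility cut*). If $x^j\in K$, then $H_j=\{z: f(x^j)^t(z-x^j)\le0\}$ (an *optimality cut*).

**F3.** $vol(P_k)\le b(n)^k\,2^{n(2L+1)}$ for all $k$, where $0<b(n)<1$.

The volume reduction F3 is part of the definition of the framework (Definitions 9 and 10 of [7]). Table II of [7] lists $b(n)$ for the four classical methods.

We let $OC(k)=\{j<k: x^j\in K\}$. This set indexes the centers at which the first $k$ iterations make optimality cuts.

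## 4 A consequence of strong-f-monotonicity

For a convex function $F$, the inequality $F(x)\le F(u)+\nabla F(x)^t(x-u)$ compares a point $x$ with a point $u$. The following lemma plays this role for the gap.

**LEMMA 4.1:** *Assume A1 and A2. If $x,u\in K$ and $s\ge G(u)+f(x)^t(x-u)$, then $s\ge0$ and*

$$G(x)\le s+D\sqrt{s/a}.$$

**Proof:** Let $g=f(x)-f(u)$. For every $y\in K$,

$$f(x)^t(x-y)=f(x)^t(x-u)+f(u)^t(u-y)+g^t(u-y)\le s+g^t(u-y). \tag{2}$$

At $y=x$ the left side of (2) vanishes, so $s\ge g^t(x-u)\ge a\|g\|^2$. Therefore, for every $y\in K$, the right side of (2) is at most $s+D\|g\|\le s+D\sqrt{s/a}$. Q.E.D.

## 5 Complexity and convergence analysis

### 5.1 The convergence theorem

We first bound the gap in terms of volume. This step does not use A3 or F3.

**THEOREM 5.1:** *Assume A1, A2, F1 and F2. If $0<\lambda\le1$ and $vol(P_k)<\lambda^n vol(K)$, then some $j\in OC(k)$ satisfies*

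$$G(x^j)\le\lambda MD+D\sqrt{\lambda MD/a}.$$

**Proof:** Let $u$ solve (1). The set $u+\lambda(K-u)$ lies in $K$ and has volume $\lambda^n vol(K)$, so it contains a point $z\notin P_k$. By F1, $z\notin H_j$ for some $j<k$. Since $z\in K$, this cut is an optimality cut, and

$$f(x^j)^t(x^j-u)<f(x^j)^t(z-u)\le\lambda MD.$$

Since $G(u)=0$, Lemma 4.1 applies with $x=x^j$ and $s=\lambda MD$. Q.E.D.

The main theorem of [7] follows by substituting the constants. Let

$$\theta=\frac{a\epsilon^2}{9MD^3},\qquad k^*=\left\lceil\frac{n(L_1+2L+1)}{-\log b(n)}\right\rceil.$$

**THEOREM 5.2** (Magnanti and Perakis): *Assume A1–A3 and F1–F3.*

*(a) For some $j\in OC(k^*)$, the center $x^j$ is $\frac\epsilon2$-near optimal.*

*(b) If $f$ is a constant $c$, then any $j\in OC(k^*)$ that minimizes $c^tx^j$ has this property.*

*(c) We have $k^*\le\lceil n(3L_1+7)/(-\log b(n))\rceil$, that is, $k^*=O(-nL_1/\log b(n))$. In particular, $k^*=O(p(n)L_1)$ if $-\log b(n)\ge n/p(n)$ for a polynomial $p$.*

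**Proof:** (a) By A3, $\theta\le1$ and

$$\theta MD+D\sqrt{\theta MD/a}=\frac{a\epsilon^2}{9D^2}+\frac\epsilon3\le\frac\epsilon9+\frac\epsilon3<\frac\epsilon2. \tag{3}$$

Definition 2 and $L\ge\log n+3$ give $2^{-L_1}=\theta\,2^{3-L-l}\le\theta\,2^{-l}/n$. The ball inside $K$ contains a cube of side $2^{1-l}/n$, so $vol(K)>(2^{-l}/n)^n$. Hence, by F3,

$$vol(P_{k^*})\le2^{-nL_1}\le\theta^n(2^{-l}/n)^n<\theta^n vol(K). \tag{4}$$

Now apply Theorem 5.1 with $\lambda=\theta$.

(b) In this case $G(x)=c^tx-\min_{y\in K}c^ty$, so the center with the least value of $c^tx^j$ has the least gap.

(c) Since $L_1=L+l-3-\log\theta\ge L-3$, we have $L_1+2L+1\le3L_1+7$. Q.E.D.

This completes the proof of the main theorem. The remaining results concern only the choice of which center to report.

### 5.2 Selecting a near optimal center

We first recover the selection rule of [7] (Theorem 5.3 there), by the same argument.

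**THEOREM 5.3** (Magnanti and Perakis): *Assume A1–A3 and F1–F3. For each $i\in OC(k^*)$, let $y^i\in K$ minimize $f(x^i)^ty$ over $K$ to within $\frac\epsilon2$, and let $v_i=f(x^i)^t(x^i-y^i)$. If $j$ minimizes $v_j$, then $x^j$ is $\epsilon$-near optimal.*

**Proof:** For every $i\in OC(k^*)$ we have $v_i\le G(x^i)\le v_i+\frac\epsilon2$. Therefore $G(x^j)\le\min_iG(x^i)+\frac\epsilon2\le\epsilon$, by Theorem 5.2(a). Q.E.D.

Theorem 5.2(b) supplies the points $y^i$, but each of them costs a further run of the framework. Because Lemma 4.1 does not require $u$ to be a solution, we can avoid these runs by testing the centers only against each other.

**THEOREM 5.4:** *Assume A1–A3 and F1–F3. For $j\in OC(3k^*)$, let*

$$r_j=\max_{i\in OC(3k^*)}f(x^j)^t(x^j-x^i).$$

*Then $OC(3k^*)$ is nonempty, and if $j$ minimizes $r_j$, the center $x^j$ is $\epsilon$-near optimal.*

**Proof:** Since $2^{-l}/n\le1$, the estimates leading to (4) give

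$$vol(P_{3k^*})\le2^{-3nL_1}\le\theta^{3n}(2^{-l}/n)^n<\theta^{3n}vol(K).$$

By Theorem 5.1 with $\lambda=\theta^3$, and by (3), some $i\in OC(3k^*)$ satisfies

$$G(x^i)\le\theta\left(\theta MD+D\sqrt{\theta MD/a}\right)\le\theta\epsilon/2.$$

If $\epsilon\ge MD$, then every point of $K$ is $\epsilon$-near optimal, so suppose that $\epsilon<MD$. The choice of $j$ gives $f(x^j)^t(x^j-x^i)\le r_j\le r_i\le G(x^i)$, and therefore

$$G(x^i)+f(x^j)^t(x^j-x^i)\le2G(x^i)\le\theta\epsilon\le\theta MD.$$

Lemma 4.1 with $x=x^j$, $u=x^i$ and $s=\theta MD$, together with (3), now gives $G(x^j)<\frac\epsilon2$. Q.E.D.

**Remark:** Computing all the $r_j$ takes $O(n(k^*)^2)$ arithmetic operations on the stored vectors $x^j$ and $f(x^j)$. It needs no further access to $f$ or $K$. When $f$ is constant, the rule selects the center with the best objective value, as in Theorem 5.2(b).

## 6 Conclusions and open questions

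For strongly-f-monotone functions, inequality (2) replaces the comparison of objective values in the analysis of cutting plane methods. Comparing a center with a solution proves the convergence theorem of [7]. Comparing two centers gives a selection rule that needs no subproblems.

Two questions remain.

1. *Can pairwise comparisons also justify stopping early?* The first open question in [7] asks for a stopping criterion that is easier to check. Theorem 5.4 removes the linear subproblems when the number of iterations is fixed in advance, but it provides no early test.

2. *Does some rule based only on pairwise comparisons succeed after $k^*$ iterations?* Our factor of three comes from applying Lemma 4.1 twice, and we do not know whether it is necessary.
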